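# From Overlapping Parity Constraints to Cycles of Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** An institution can meet demographic parity by under-acceptance, that is, by turning away qualified members of the stronger group. Mouzannar, Ohannessian and Srebro showed that this preserves social equality: two disjoint groups whose dynamics contract to a common qualification level still reach it. Protected groups, however, usually overlap. Does the guarantee survive?

We show that equality remains the only equilibrium, but that society may cycle forever instead of reaching it. With two binary attributes, in continuous time, this can happen exactly when the two minorities differ in size. For arbitrary families of groups we find a sharp threshold that does not depend on their number, sizes or overlaps. If society's response has influence $\lambda$ and inertia $\rho$, then $\lambda+\rho<1$ suffices for disjoint groups. With overlap, the threshold in discrete time is $3\lambda+\rho=1$. In continuous time it is an explicit curve, which meets $\rho=0$ at $\lambda\approx0.476$. Below the threshold, every optimal under-acceptance policy reaches equality. Above it, there are cycles along which the optimal policy is unique.

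## 1 Introduction

Institutions are rarely asked to be fair along a single dimension. A university may be expected to select women at the same rate as men, and also to select an ethnic minority at the same rate as the majority. Each applicant then counts toward several constraints, and a cut made to satisfy one of them changes what the others require.

Such constraints are meant, in part, to bring the groups' qualifications together over time. Mouzannar, Ohannessian and Srebro [MOS19] gave a model in which this hope can be tested. An institution maximizes its immediate utility, and each group's qualifications respond to the rate at which the group is selected. They found that demographic parity takes two forms. Accepting unqualified members of the weaker group can destroy an equality that would have arisen naturally. Rejecting qualified members of the stronger group cannot. The second form, under-acceptance, thus appears to be the safe choice for an institution that does not know the dynamics.

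Their argument uses the fact that under-acceptance gives everyone the same selection rate. With overlapping groups, parity equalizes only averages, and the intersections receive different rates. This paper asks when under-acceptance still preserves natural equality. Its contributions are:

- An exact answer for two binary attributes in continuous time. Natural equality is always preserved if and only if the two minorities have the same size (Theorem 1).
- A guarantee for every family of groups in continuous time, when selection encourages qualification (Theorem 2).
- A sharp threshold for general dynamics, valid for all families of groups at once, in both discrete and continuous time (Theorems 3 and 4).
- Cycles under the contraction hypothesis of [MOS19] itself (Theorem 5).

Section 2 reviews earlier work and Section 3 sets up the model. Sections 4 and 5 treat two attributes and arbitrary overlap, and Section 6 discusses what remains open. All proofs are in Appendix A.

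## 2 Related Work

The long-run effect of affirmative action was studied by Coate and Loury [CL93], and the one-step effect of fairness constraints by Liu et al. [LDR+18]. The model used here is that of [MOS19]. Williams and Kolter [WK19] give conditions under which fairness constraints bring two groups to a common fixed point. Zhang et al. [ZTL+20] allow noisy features. They show that parity can destroy natural equality when the groups' feature distributions differ, and they observe oscillations in discrete time. Montaseri and Gohari [MG24] show that a parity penalty can obstruct equality, and give a sufficient condition against this. These results concern two disjoint groups. Here all subpopulations respond identically and qualifications are observed, so the failures come from the shape of the constraints.

Overlapping groups have mostly been studied in static settings. Parity for each attribute does not imply parity for their intersections [KNRW18, YCK20], and policies that treat attributes separately generically leave some intersection underrepresented [CPW22]. The phenomenon found here is different. The only equilibrium is equal across all intersections, and yet even the protected groups themselves may never equalize. We know of no earlier convergence threshold for overlapping parity constraints.

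Two ideas are borrowed from the stability theory of feedback systems. The nonnegative kernel of mass less than one in Lemma 2 is in the spirit of the multipliers of Zames and Falb [ZF68]. Designing a periodic orbit first and interpolating a nonlinearity afterward is a known way to build counterexamples to the Kalman conjecture; see Seiler and Carrasco [SC20]. No theorem from that literature is used.

## 3 Model

### 3.1 Society: cells, protected groups

A *population* consists of cells $1,\dots,n$, with masses $g_i>0$ summing to one, and a family $\mathcal G$ of nonempty sets of cells, the *protected groups*. For example, the cells may be the combinations of sex and ethnicity. The fraction of cell $i$ that is qualified is $\pi_i$.

For $w\in\mathbb R^n$, let $w(G)$ be the $g$-weighted average of $w$ over $G$. The rate vectors that satisfy demographic parity form the subspace
$$W=\{w:\ w(G)=g\cdot w\ \text{ for all }G\in\mathcal G\},$$
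which contains the constant vector $\mathbf 1$.

### 3.2 Institution: utility, under-acceptance

In cell $i$ the institution selects a fraction $\beta_i^1\in[0,\pi_i]$ who are qualified and a fraction $\beta_i^0\in[0,1-\pi_i]$ who are not. It maximizes $u(1)\,g\cdot\beta^1+u(0)\,g\cdot\beta^0$, where $u(0)<0<u(1)$. The unconstrained policy, UN, is $\beta^1=\pi$, $\beta^0=0$. Affirmative action adds the constraint $\beta^0+\beta^1\in W$.

An *under-acceptance* policy, $\mathsf{AA}^-$, takes $\beta^0=0$ and lets $\beta=\beta^1$ be any maximizer in
$$V(\pi)=\max\{g\cdot w:\ w\in W,\ 0\le w\le\pi\}.\tag{1}$$
Call $s=\pi-\beta\ge0$ the *slack*. As with two groups, under-acceptance is optimal when unqualified selections are costly enough.

**Proposition 1.** *Each population has a finite set $\mathcal M$ of nonnegative vectors with the following properties.*

1. *Every $\mu\in\mathcal M$ satisfies $\mu\cdot w\ge g\cdot w$ for all nonnegative $w\in W$. In particular $\mu\cdot\mathbf 1\ge1$.*
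2. *$V(\pi)=\min_{\mu\in\mathcal M}\mu\cdot\pi$, and the slack vanishes on the support of every minimizing $\mu$.*

*If $|u(0)|/u(1)$ exceeds a constant depending only on the population, the optimal affirmative action policies are exactly the $\mathsf{AA}^-$ policies.*

### 3.3 Influence Dynamics

Each cell responds to its own selection rate, as each group does in [MOS19]. Since $\beta^0=0$ throughout, the dynamics are two $C^1$ functions $f_0,f_1:[0,1]\to[0,1]$. In discrete time (DT),
$$\pi_i(t+1)=\pi_i f_1(\beta_i)+(1-\pi_i)f_0(\beta_i).$$
In continuous time (CT), $\dot\pi_i$ is the right side minus $\pi_i$. A CT trajectory is a Lipschitz curve that satisfies this equation almost everywhere, for a measurable choice of maximizers in (1).

Let $f(x)=xf_1(x)+(1-x)f_0(x)$ be the map induced by UN. Put $F(x)=f(x)-x$ and $r=1-f_1+f_0$. Then the CT dynamics read
$$\dot\pi_i=F(\beta_i)-r(\beta_i)\,s_i.\tag{2}$$

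**Assumption 1 (Natural equality).** We have $|f_1-f_0|<1$, and there is $\pi^*\in(0,1)$ such that $F(x)$ has the sign of $\pi^*-x$ on $[0,1]$.

Under this assumption, UN brings every cell to $\pi^*$ in CT.

### 3.4 Equality and Cycles

**Definition 1.** $\mathsf{AA}^-$ is *equalizing* if $\max_{i,j}|\pi_i-\pi_j|\to0$ on every trajectory, however ties are broken. A *forced cycle* is a periodic trajectory on which (1) has a unique maximizer at all times, and on which two protected groups have different average qualifications at some time.

For a linear program with fixed matrix and objective, the set of optimal solutions, where nonempty, is Lipschitz in the right-hand side for the Hausdorff distance [MS87]. Together with Grönwall's inequality, this shows that a society starting on a forced cycle stays on it under every tie-breaking rule.

An analysis of equilibria cannot detect these cycles.

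**Proposition 2.** *Under Assumption 1, in every population, $\pi^*\mathbf 1$ is the only equilibrium of $\mathsf{AA}^-$. If $F'(\pi^*)<0$, it is locally exponentially stable in CT.*

## 4 Affirmative Action under Two Attributes

Consider four cells formed by two binary attributes, with both values of each attribute protected. The *minority size* of an attribute is the mass of its smaller side.

**Theorem 1.** *For such a population, in CT:*

1. *If the two minority sizes are equal, $\mathsf{AA}^-$ is equalizing for all dynamics satisfying Assumption 1.*
2. *If they differ, there are smooth dynamics satisfying Assumption 1, with $f_1\ge f_0$ and $F'(\pi^*)<0$, that have a forced cycle. Along it, the smallest protected group is alternately more and less qualified than its complement.*

With two disjoint groups, the advantage never changes hands in CT [MOS19, Lemma 2]. Here it changes hands forever.

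Both a weaker and a stronger rule would have reached equality. The weaker rule is UN. The stronger rule protects all four cells separately. Every cell is then selected at the rate $\min_i\pi_i$, and by (2) all gaps decay at rate at least $\min r>0$, as in [MOS19, Lemma 5].

## 5 Affirmative Action under Arbitrary Overlap

### 5.1 Dynamics without Overshoot

At a constant selection rate $x$, the dynamics pull a cell toward $h(x)=f_0(x)/r(x)$. A cycle in CT requires some low selection rate to pull a cell above the natural equilibrium.

**Theorem 2.** *Suppose Assumption 1 holds and $h(x)\le\pi^*$ for all $x\le\pi^*$. Then in CT, in every population, every $\mathsf{AA}^-$ trajectory converges to $\pi^*\mathbf 1$. The condition on $h$ holds if $f_0$ and $f_1$ are nondecreasing.*

Overshoot occurs when scarce places stimulate effort, which is akin to the lack-of-motivation effect of [ZTL+20]. The next results determine how strong a response of either sign can be tolerated.

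### 5.2 The Sharp Threshold

Center the variables of a cell by $y=\pi_i-\pi^*$ and $b=\beta_i-\pi^*$, so that $b\le y$. The dynamics become
$$y(t+1)=a(b)+c(b)\,y\quad\text{(DT)},\qquad \dot y=a(b)+(c(b)-1)\,y\quad\text{(CT)},\tag{3}$$
where $a=\pi^*f_1+(1-\pi^*)f_0-\pi^*$ and $c=f_1-f_0$, both evaluated at $\pi^*+b$.

**Definition 2 (Influence and inertia).** Let $\lambda>0$, $\rho\ge0$ and $\lambda+\rho<1$. The class $\mathcal D(\lambda,\rho)$ consists of the dynamics that satisfy, for some $\pi^*\in(0,1)$,
$$|a(b)|\le\lambda|b|,\qquad |c(b)|\le\rho.\tag{4}$$

The first bound holds, for instance, if $f_0$ and $f_1$ are $\lambda$-Lipschitz and $f(\pi^*)=\pi^*$. In this class $|f(x)-\pi^*|\le(\lambda+\rho)|x-\pi^*|$, so UN reaches equality exponentially fast in both DT and CT.

Put $\kappa=1-\rho$. If $2\lambda<\kappa$, define
$$K_{\rm DT}=\frac{\lambda}{\kappa-2\lambda},\qquad K_{\rm CT}=\frac\lambda\kappa\,(1-e^{-\kappa\sigma})+K_{\rm DT}\,e^{-\kappa\sigma},\qquad \sigma=\frac{\ln2}{\lambda}+\frac{\ln(2+2\rho/\lambda)}{\lambda+2\rho}.$$
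Otherwise keep this $\sigma$ and set $K_{\rm DT}=K_{\rm CT}=\infty$. Write $K$ for the constant of the time model in use.

**Theorem 3.** *If $K<1$, then for all dynamics in $\mathcal D(\lambda,\rho)$ and every population, every $\mathsf{AA}^-$ trajectory converges to $\pi^*\mathbf 1$.*

**Theorem 4.** *If $K>1$, some population has a forced cycle under smooth dynamics in $\mathcal D(\lambda,\rho)$. In DT the cycle attracts an open set of initial states.*

In DT the threshold is therefore $3\lambda+\rho=1$. Since $K_{\rm CT}\le K_{\rm DT}$, the condition $3\lambda+\rho<1$ is also sufficient in CT. For $\rho=0$, the exact CT threshold is the root $\lambda\approx0.476$ of
$$(1-\lambda)(1-2\lambda)\,4^{1/\lambda}=2\lambda^2 .$$

The cycles work as follows. One group falls below $\pi^*$ and forces cuts on the others. Within another group, the cells that bear the cuts overshoot. They are then selected in full, which forces deeper cuts elsewhere in that group. The spread built up in this way is eventually converted into a shortfall, and the groups take turns being the weakest. The constant $K$ measures how large a new shortfall a sustained unit shortfall can produce.

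Theorem 1 of [MOS19] assumes that $f$ is a contraction. That assumption does not prevent cycles either.

**Theorem 5.** *For every $L>2/3$ in DT, and every $L>1/2$ in CT, some population has a forced cycle under dynamics in which $f_0=f_1=f$ is $L$-Lipschitz.*

## 6 Conclusions

Under-acceptance is safe for disjoint groups because it exposes everyone to the same selection rate. Overlapping constraints lose this property, and two attributes are enough to create permanent cycles. Adding more groups does not, however, shrink the safe range of dynamics to nothing: a single explicit threshold covers all populations. An institution that cannot place society below that threshold, or rule out overshoot, can recover the guarantee by protecting every cell.

Several questions remain. The boundary $K=1$ is not decided here. The threshold is sharp for the class (4). For Lipschitz dynamics with $f_0=f_1$, the results only locate it in $[1/3,2/3]$ for DT and $[0.476,1/2]$ for CT. The examples are worst-case constructions, with no attempt to make the gaps large, and the CT cycles are not shown to be attracting. Over-acceptance with overlapping groups is also left open.

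## A Deferred proofs

### A.1 Section 3

**Proof of Proposition 1.** The dual of (1) minimizes $\mu\cdot\pi$ over the polyhedron of vectors $\mu\ge0$ that satisfy property 1. This polyhedron does not depend on $\pi$. Let $\mathcal M$ be its set of vertices. For a minimizing $\mu$ and a maximizing $\beta$,
$$V=g\cdot\beta\le\mu\cdot\beta\le\mu\cdot\pi=V,$$
so $\mu\cdot s=0$.

Let $C=\max_{\mu\in\mathcal M,\,i}\mu_i/g_i$. Any policy satisfying parity has
$$g\cdot(\beta^0+\beta^1)\le\mu\cdot(\beta^0+\beta^1)\le V+C\,g\cdot\beta^0.$$
Its utility is thus at most $u(1)V+\big((C-1)u(1)-|u(0)|\big)\,g\cdot\beta^0$. Under-acceptance earns $u(1)V$. So if $|u(0)|>(C-1)u(1)$, every optimal policy has $\beta^0=0$. ∎

**Proof of Proposition 2.** The point $\pi^*\mathbf 1$ is clearly an equilibrium. At any equilibrium, $F(\beta_i)=r(\beta_i)s_i\ge0$, so $\beta_i\le\pi^*$, with equality exactly when $s_i=0$. Proposition 1 then gives $g\cdot\beta=\mu\cdot\pi=\pi^*\,\mu\cdot\mathbf 1\ge\pi^*$. Hence $\beta=\pi=\pi^*\mathbf 1$.

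For stability, let $y=\pi-\pi^*\mathbf 1$ be small, and let $y^\perp$ be its Euclidean projection on $W^\perp$. The vector $\pi-y^\perp-\|y^\perp\|\mathbf 1$ is feasible in (1). So $g\cdot s\le2\|y^\perp\|$, and $s=O(\|y^\perp\|)$. By (2),
$$\dot y=F'(\pi^*)(y-s)-r(\pi^*)s+o(\|y\|).$$
Since $y-s\in W$, it follows that
$$\dot y^\perp=-r(\pi^*)y^\perp+o(\|y\|),\qquad \dot y=F'(\pi^*)y+O(\|y^\perp\|)+o(\|y\|).$$
For a large constant $C$, the quantity $\|y\|+C\|y^\perp\|$ therefore decays exponentially near zero. ∎

### A.2 Section 4

**Lemma 1.** *Under Assumption 1, in CT, if $\liminf\beta_i\ge\pi^*$ then $\pi_i\to\pi^*$.*

*Proof.* The right side of (2) is negative on the compact set where $\pi^*\le\beta_i\le\pi_i\le1$ and $\pi_i\ge\pi^*+\varepsilon$. It is thus bounded away from zero on a neighborhood of that set. This gives $\limsup\pi_i\le\pi^*$, and $\pi_i\ge\beta_i$ gives the rest. ∎

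**Proof of Theorem 1.** Label the diagonals of the two-by-two table $\{1,2\}$ and $\{3,4\}$, with $g_1\le g_2$ and $g_4\le g_3$. The protected groups are $\{1,4\}$, $\{2,3\}$, $\{1,3\}$ and $\{2,4\}$. The minority sizes are equal exactly when $g_1=g_2$ or $g_3=g_4$. Solving the parity equations gives
$$W=\operatorname{span}(\mathbf 1,z),\qquad z=(-1/g_1,\,-1/g_2,\,1/g_3,\,1/g_4).$$

*Part 1.* By symmetry, suppose $g_1=g_2$. Then $W$ is defined by $w_1=w_2$ and $w_3=(1-\alpha)w_1+\alpha w_4$, for some $\alpha\in(0,1]$. The objective equals $w(\{1,3\})$, and both $w_1$ and $w_3$ are maximized by
$$\beta_1=\min\Big\{\pi_1,\ \pi_2,\ \frac{\pi_3}{1-\alpha}\Big\},\qquad \beta_3=\min\{\pi_3,\ (1-\alpha)\beta_1+\alpha\pi_4\}.$$
The fraction is omitted if $\alpha=1$.

A cell attaining the first minimum has zero slack. So almost everywhere $\dot\beta_1$ equals $F(\beta_1)$ or $F((1-\alpha)\beta_1)/(1-\alpha)$. Both are bounded below by a positive constant when $\beta_1\le\pi^*-\varepsilon$. By Lemma 1, $\pi_1$, $\pi_2$ and $\beta_1$ tend to $\pi^*$.

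Now let $m=\min\{\pi_3-\pi^*,\ \alpha(\pi_4-\pi^*)\}$. Then $\beta_3=\pi^*+m+o(1)$ and $\beta_4=\pi^*+m/\alpha+o(1)$, so a cell attaining this minimum has slack $o(1)$. Almost everywhere, $\dot m$ is therefore $F(\pi^*+m)+o(1)$ or $\alpha F(\pi^*+m/\alpha)+o(1)$. Hence $m\to0$, and Lemma 1 applies to cells 3 and 4.

*Part 2.* Now $z_1<z_2<z_3<z_4$. We first draw a closed curve of selection rates and then fit dynamics to it.

*The curve.* Choose $z_1<\zeta_1<\zeta_2<z_2$, $\ z_3<\zeta_3<\zeta_4<z_4$, and $C>z_4-z_1$. Let $x(t)\in W$ move with the following velocities in turn.

| Phase | Velocity | Signs | Duration |
|---|---|---|---|
| I | $v^1=\zeta_3\mathbf 1-z$ | $+,+,+,-$ | $1$ |
| I | $v^2=z-\zeta_2\mathbf 1$ | $-,+,+,+$ | $D+2$ |
| I | $v^3=C\mathbf 1$ | $+,+,+,+$ | $1$ |
| II | $v^4=\zeta_1\mathbf 1-z$ | $+,-,-,-$ | $D$ |
| II | $v^5=\zeta_4\mathbf 1-z$ | $+,+,+,-$ | $1$ |

The curve closes for $D=(\zeta_3+\zeta_4-2\zeta_2+C)/(\zeta_2-\zeta_1)>0$. Within each phase, replace the jumps in velocity by short, smooth, monotone transitions with the same integral.

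Call cells 2 and 3 *active* in phase I, and cells 1 and 4 active in phase II. While active, $x_i$ crosses an interval $J_i$ with nonzero velocity. The equation $\dot x_i=F_i(x_i)$ thus defines a smooth function $F_i$ on $J_i$, constant near both ends. For $i\le3$ it is positive, and we extend it by constants.

The function $F_4$ is negative on $J_4$. At the start of phase I, $x_4$ descends below $J_4$ at constant speed. Pick a point $x^*$ inside that stretch. Extend $F_4$ below $J_4$ as a smooth nonincreasing function with a simple zero at $x^*$.

*The slacks.* During the inactive phase of cell $i$, put $\xi_i=F_i(x_i)-\dot x_i$. This function starts positive, ends negative, and changes sign once:

- For $i=2,3$, it is positive while $\dot x_i\le0$. Afterward $x_i$ rises to the lower end of $J_i$, so $\xi_i=v_i^1-\dot x_i$. This decreases to $v_i^1-v_i^5<0$.
- For $i=1$, the initial rise takes place above $J_1$, where $F_1=v_1^5>v_1^1\ge\dot x_1$. Next $\dot x_1\le0<F_1$. Finally $x_1$ rises to the lower end of $J_1$, and $\xi_1$ decreases to $v_1^4-C<0$.
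- For $i=4$, we have $F_4\ge v_4^5>v_4^1$ during the descent at constant speed, and $F_4>0$ for the rest of the descent. During the ascent, $\dot x_4$ is nondecreasing. So $\xi_4$ is nonincreasing until $x_4$ reenters $J_4$, and it is negative from then on.

For $i\le3$ we have $\int\xi_i>0$, because $F_i>0$ and the net displacement is negative. Arrange the same for $i=4$ by making $F_4$ large below $x^*$.

The integral $\int e^{rt}\xi_i\,dt$ is then positive at $r=0$ and negative for large $r$. Let $r_i>0$ be a zero of it. The solution of $\dot s_i=\xi_i-r_is_i$ that starts at zero is positive inside the inactive phase and vanishes at its end. Set $s_i=0$ in the active phase. Throughout the period,
$$\tfrac{d}{dt}(x_i+s_i)=F_i(x_i)-r_is_i.$$

*Common dynamics.* Let $b=x-x^*\mathbf 1+R(z-z_4\mathbf 1)\in W$. For large $R$, the four coordinates of $b$ have disjoint ranges, and the first three are negative. Choose smooth functions $\hat F$ and $\hat r>0$ on $\mathbb R$, constant near $\pm\infty$, that agree on the $i$th range with the translate of $F_i$ and with $r_i$. This can be done so that $\hat F(b)$ has the sign of $-b$. For small $\varepsilon>0$, define
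$$F(\tfrac12+\varepsilon b)=\varepsilon^2\hat F(b),\qquad r(\tfrac12+\varepsilon b)=\varepsilon\hat r(b).$$
The map $h(x)=x+F(x)/r(x)$ moves each point by $O(\varepsilon)$ in the direction of $\frac12$, so it preserves $[0,1]$. Thus $f_0=rh$ and $f_1=1-r+rh$ are dynamics with all the stated properties. The rates $\beta(t)=\frac12\mathbf 1+\varepsilon b(\varepsilon t)$ and the slacks $\varepsilon s(\varepsilon t)$ solve (2).

At each time, the active cells form a protected group $G$ with zero slack. Any feasible $w$ has $g\cdot w=w(G)\le\pi(G)=g\cdot\beta$. Equality forces $w=\beta$ on $G$, and two coordinates determine a vector of $W$. So $\beta$ is the unique maximizer. Inside each phase the complement of $G$ has the same average selection rate and positive slack, so it is more qualified than $G$. ∎

### A.3 Section 5: convergence

Write $V_t=V(\pi(t))$.

**Proof of Theorem 2.** Equation (2) can be written $\dot\pi_i=r(\beta_i)(h(\beta_i)-\pi_i)$. We have $h(x)\le\pi^*$ for $x\le\pi^*$, and $h(x)<x$ for $x>\pi^*$. So the right side is negative on the compact set where $0\le\beta_i\le\pi_i\le1$ and $\pi_i\ge\pi^*+\varepsilon$. Hence $\limsup\pi_i\le\pi^*$, and $F(\pi_i)\ge-o(1)$, for every $i$.

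By Proposition 1, almost everywhere $\dot V_t=\sum_i\mu_iF(\pi_i)$ for a minimizing $\mu$. If $V_t\le\pi^*-\varepsilon$, some cell in the support of $\mu$ has $\pi_i\le\pi^*-\varepsilon$. As $\mathcal M$ is finite, $\dot V_t$ then exceeds a positive constant for all large $t$. So $\liminf g\cdot\pi\ge\liminf V_t\ge\pi^*$, and every $\pi_i$ tends to $\pi^*$.

If $f_0$ and $f_1$ are nondecreasing, then so is $h=f_0/(f_0+1-f_1)$, and $h(\pi^*)=\pi^*$. ∎

The next lemma bounds a cell's qualification below by a linear function of its past selection rates. Linearity is what allows it to be combined with any family of parity constraints.

**Lemma 2.** *Suppose $2\lambda<\kappa$. There is a kernel $k\ge0$ of total mass $K$ such that every solution of (3) satisfying (4) and $b\le y$ obeys*
$$y(t)\ge\int_0^tk(\tau)\,b(t-\tau)\,d\tau-o(1)\qquad(t\to\infty).$$
*In DT the integral is a sum over $\tau=1,\dots,t$.*

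*Proof.* In DT, the inequality $|b|\le2|y|-b$ gives
$$|y(t+1)|\le(2\lambda+\rho)|y(t)|-\lambda b(t).$$
Iterate this and use $-y\le|y|$. The claim follows with $k(\tau)=\lambda(2\lambda+\rho)^{\tau-1}$, whose sum is $K_{\rm DT}$.

In CT, let $q$ solve
$$q'=\rho(|q|-q)+\lambda|q|+\lambda M,\qquad q(0)=-1,\qquad M=\max\{1,|q|\}.$$
It reaches $0$ at time $\ln(2+2\rho/\lambda)/(\lambda+2\rho)$, reaches $1$ at time $\sigma$, and equals $e^{2\lambda(\tau-\sigma)}$ afterward. So $k(\tau)=\lambda e^{-\kappa\tau}M(\tau)$ has integral $K_{\rm CT}$.

Fix $t$. For $t'\in[0,t]$, put $\tau=t-t'$ and
$$\Phi(t')=e^{-\kappa\tau}\big(q(\tau)\,y^+(t')+y^-(t')\big),$$
where $y^\pm=\max\{\pm y,0\}$. We claim that $\Phi'\le-k(\tau)b(t')$ almost everywhere.

- Where $y>0$, equations (3) and (4) give $\Phi'\le\lambda e^{-\kappa\tau}\big(|q||b|-(|q|+M)y\big)$. The claim follows from $|q||b|+Mb\le(|q|+M)b^+\le(|q|+M)y$.
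- Where $y<0$, we have $b<0$ and $\Phi'\le\lambda e^{-\kappa\tau}|b|\le-kb$.
- Almost everywhere on $\{y=0\}$, we have $\Phi'=0$ and $b\le0$.

Now integrate. We have $\Phi(t)=-y(t)$, and $|\Phi(0)|\le e^{-\kappa t}M(t)|y(0)|\to0$. ∎

**Proof of Theorem 3.** In the original variables, Lemma 2 gives, coordinatewise,
$$\pi(t)\ge(1-K)\pi^*\mathbf 1+\int_0^tk(\tau)\beta(t-\tau)\,d\tau-o(1).$$
Take the inner product with a vector $\mu\in\mathcal M$ that is minimizing at time $t$. By Proposition 1, $\mu\cdot\mathbf 1\ge1$ and $\mu\cdot\beta(t-\tau)\ge V_{t-\tau}$. Hence
$$V_t\ge(1-K)\pi^*+\int_0^tk(\tau)V_{t-\tau}\,d\tau-o(1).$$
Since $K<1$, taking lower limits gives $\liminf V_t\ge\pi^*$. That is, $g\cdot b\ge-o(1)$.

Let $A=\sum_ig_i|y_i|$. Then $\sum_ig_i|b_i|\le2A-g\cdot b\le2A+o(1)$. In DT this gives $A(t+1)\le(2\lambda+\rho)A(t)+o(1)$. In CT it gives $\dot A\le-(\kappa-2\lambda)A+o(1)$. In both cases $A\to0$. ∎

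### A.4 Section 5: cycles

A *response* is a pair $(a,c)$ of smooth functions on $\mathbb R$ satisfying (4). A *path* is a solution $(y,b)$ of (3) with slack $y-b\ge0$. Multiplying a path by $R>0$ gives a path for the response $(Ra(\cdot/R),c(\cdot/R))$. This rescaling preserves (4) and the Lipschitz constant of $a$.

**Lemma 3.** *Suppose finitely many paths, with a common response and a common period, are divided into blocks. Suppose $b_i(t)=\ell_i(x(t))$, where $x(t)\in\mathbb R^d$ and the $\ell_i$ are rational linear forms. Assume that:*

- *(a) for some rational weights $m_i>0$, the sum of $m_i\ell_i$ over a block is the same for all blocks;*
- *(b) the forms of each block span all linear forms on $\mathbb R^d$;*
- *(c) at each time some block has zero slack, and not all slacks vanish identically.*

*Then some population has a forced cycle under dynamics in $\mathcal D(\lambda,\rho)$ given by a rescaling of this response.*

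*Proof.* Rescale so that all values lie in $(-\frac12,\frac12)$. Take $\pi^*=\frac12$, $f_1=\frac12+a+\frac c2$ and $f_0=\frac12+a-\frac c2$. These take values in $[0,1]$ because $\lambda+\rho<1$.

Add the zero path to every block, with weights that make the blocks equally heavy. Normalize the weights to masses $g_i$. Let
$$W_0=\{(\gamma+\ell_i(x))_i:\ \gamma\in\mathbb R,\ x\in\mathbb R^d\}.$$
By (a), every block average of a vector $w\in W_0$ equals $g\cdot w$. At a given time, let $G$ be a block with zero slack. If $w\in W_0$ and $w\le\pi$, then $g\cdot w=w(G)\le\pi(G)=g\cdot\beta$. Equality forces $w=\beta$ on $G$. By (b) and the presence of the zero path, it then forces $w=\beta$ everywhere. By (c), two blocks differ in average qualification at some time.

It remains to obtain $W_0$ from protected groups. Consider the space of vectors $\chi$ with $\operatorname{Cov}_g(\chi,w)=0$ for all $w\in W_0$. It is rational and contains $\mathbf 1$, so it has a rational basis $\chi^1,\chi^2,\dots$ with all entries in $(0,1)$. Since $\mathbf 1\in W_0$, the equations $\operatorname{Cov}_g(\chi^l,w)=0$ define exactly $W_0$.

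Choose an integer $Q$ such that all $Qg_i$ and $Qg_i\chi_i^l$ are integers. Split cell $i$ into $Qg_i$ copies of mass $1/Q$. Protect the blocks, and also every set that, for some $l$, contains exactly $Qg_i\chi_i^l$ copies of each $i$. Comparing two such sets that differ by one exchange shows that parity forces all copies of a cell to have the same rate. The parity constraints then reduce to the equations defining $W_0$. ∎

The constant $K$ is continuous in $(\lambda,\rho)$ as a map into $(0,\infty]$. So for Theorem 4 we may decrease the parameters slightly. It suffices to take rational $\lambda,\rho$ with $K>1$, and to build an example in $\mathcal D(\lambda+\eta,\rho)$ for arbitrarily small $\eta>0$. Put $\theta=\lambda+\rho$.

**Proof of Theorem 4 in DT.** Define $P_1=0$, $m_t=1+P_t$ and $P_{t+1}=\theta P_t+\lambda m_t$. Then $P_t\to K_{\rm DT}$, so $P_T>1$ for some $T$. For $j=1,\dots,T-1$, define a path of period $T$ by
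$$b_j(t)=\begin{cases}0,&1\le t<j,\\ -1,&t=j,\\ \lambda\theta^{t-j-1},&j<t<T,\\ -\lambda\theta^{T-j-1},&t=T,\end{cases}$$
with $y_j(j)=0$ and $y_j=b_j$ at all other times. Give it weight $m_j$. Add a path with $y_0=0$ and $b_0=(-1,\dots,-1,0)$, of weight $m_0=P_T-1$.

All these transitions satisfy (4). At a positive value $b$ they use $(a,c)=\pm(\lambda b,\rho)$. At the value $-1$, for $j\ge1$, they use $(\pm\lambda,0)$. At all other values they use $(0,0)$.

The recursion gives $\sum_{j\ge1}m_jb_j=(-1,\dots,-1,-P_T)$, and hence $\sum_{j\ge0}m_jb_j=-P_T\mathbf 1$. The span of $b_0,\dots,b_{T-1}$ contains $\sum_{j\ge1}m_jb_j-b_0=(0,\dots,0,-P_T)$. By triangularity, it is all of $\mathbb R^T$.

Take as blocks the $T$ time shifts of this collection, and let $x(t)$ be the $t$th unit vector of $\mathbb R^T$. Conditions (a) and (b) were just checked. Condition (c) holds because the unshifted block has zero slack at time $T$.

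To obtain a common response, multiply the $T$ paths by positive rationals, and divide their weights accordingly, so that different paths share no nonzero value of $b$. Only finitely many values of $(a,c)$ are prescribed. With $\lambda+\eta$ in place of $\lambda$, they can be interpolated by a response that is constant near each of them, including $b=0$. Lemma 3 gives a forced cycle.

Near the cycle, every maximizer of (1) is close to the one on the cycle [MS87], so $a$ and $c$ are unchanged. Each deviation from the cycle is then multiplied by $c$ at every step, and $|c|\le\rho<1$. The cycle is therefore attracting. ∎

**Proof of Theorem 4 in CT.** The first two steps build one group that amplifies a shortfall. The last two link time shifts of it so that the maximizer is unique.

*Step 1: aggregate dynamics.* Consider a response such that
$$(a,c)=(\lambda|b|,\rho)\ \text{ for }|b|\ge1,\qquad a=0\ \text{ near }b=0.\tag{5}$$
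Let $Y(t)$, $t\in\mathbb R$, be its path with zero slack and $Y(0)=1$. This path is positive and strictly decreasing. For $t\ge-T_0$, starting from $P=N=0$, solve
$$\dot P=\frac{\dot Y}{Y}P+\lambda S\,\mathbb 1_{t<0},\qquad \dot N=-(1-\theta)N+\lambda S\,\mathbb 1_{t>0},\qquad S=(1+P-N)^+.$$
Here $P$, $N$ and $S$ will be the group's total surplus, deficit and slack.

We claim that the response and $T_0$ can be chosen so that $N-P>1$ at some time. Suppose this never happens, so that $S=1+P-N$ throughout. For $t<0$ we have $\dot P=\lambda-(\kappa-2\lambda)P$, so $P(0)\to K_{\rm DT}$ as $T_0\to\infty$. For $t>0$ we have $P=P(0)Y$ and $\dot N=-\kappa N+\lambda(1+P)$. With $Z(t)=e^{\kappa t}Y(t)$, this gives
$$N-P=\frac\lambda\kappa(1-e^{-\kappa t})+P(0)\,e^{-\kappa t}\,\Gamma(t),\qquad \Gamma(t)=\lambda\int_0^tZ(\tau)\,d\tau-Z(t).\tag{6}$$

Suppose the response along $Y$ is $(\lambda b,\rho)$ until time $\ln2/\lambda$, and $(-\lambda b,-\rho)$ from then until time $\sigma$. Then $Z$ grows at rate $\lambda$ from $1$ to $2$, and decays at rate $\lambda+2\rho$ to $\lambda/\theta$. Hence
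$$\Gamma(\sigma)=1+\frac{\lambda(2-\lambda/\theta)}{\lambda+2\rho}-\frac\lambda\theta=1.$$
Smoothing the switch gives responses satisfying (5) with $\Gamma(\sigma)$ arbitrarily close to $1$. Since $K_{\rm CT}>1$, the right side of (6) then exceeds $1$ at $t=\sigma$ for large $T_0$. This contradiction proves the claim.

Fix a value greater than $1$ that $N-P$ takes, and let $t^*$ be the first time it does so. Choose $t_*\in(0,t^*)$ such that $S=0$ on a neighborhood of $[t_*,t^*]$. Set $P=N=0$ and $S=1$ before $-T_0$. Then
$$P-N-S=\min\{P-N,-1\}>(P-N)(t^*)\qquad\text{on }[-T_0-1,\,t_*].\tag{7}$$

*Step 2: finitely many periodic paths.* Let $\varphi\ge0$ be smooth and supported in $[-1,1]$, with integer translates summing to one. For small $\delta>0$, put $t_j=j\delta$ and $\varphi_j(t)=\varphi(t/\delta-j)$. Start the following paths from $y=0$ at time $-T_0-1$:

- For each $t_j\in[-T_0,0]$, a path with the response of Step 1, slack $Y(t_j)\varphi_j/(\lambda\delta)$, and weight $m_j=\lambda\delta S(t_j)/Y(t_j)$.
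- One path, indexed by $\star$, with the linear response $(\lambda b,\rho)$, slack $\sum_{0<t_j\le t_*}S(t_j)\varphi_j$, and weight $m_\star=1$.

By (5), a path of the first kind obeys $\dot y=\lambda s+O(1+|y|)$. It thus stays bounded during its pulse, and equals $Y+O(\delta)$ from the end of the pulse until $t^*$. The weighted sum of these paths is, up to $O(\delta)$, a Riemann sum for
$$Y(t)\int_{-T_0}^{\min\{t,0\}}\frac{\lambda S}{Y}=P(t).$$
Also $y_\star\to-N$ as $\delta\to0$. Both limits are uniform up to time $t^*$. The weighted slack is at most $S+o(1)$, and it vanishes for $t\ge t_*$.

Let $B=\sum_jm_jb_j$, where the sum includes $\star$. For small $\delta$, (7) gives
$$B(t^*)<\min_{[-T_0-1,\,t_*]}B.\tag{8}$$

Fix such a $\delta$ and repeat the slacks with a long period $T$. They vanish on $I=[t_*,\,T-T_0-1]$, where $|y|$ decays at rate at least $1-\theta$. For large $T$, each period map therefore sends a prescribed small interval around zero into itself, and has a fixed point there. This gives smooth periodic paths that still satisfy (8).

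Two further small changes preserve (8). Make the weights rational, and add to $s_\star$ a small smooth periodic function that vanishes on $I$ and is positive elsewhere. The periodic solution of $\dot y_\star=-(1-\theta)y_\star-\lambda s_\star$ is negative. So $b_\star<0$ everywhere, and $\dot b_\star>0$ on $I$.

*Step 3: the path $\star$ can be perturbed in any direction.* Let $\gamma$ be smooth and $T$-periodic, and let $\tilde b=b_\star+\varepsilon\gamma$. We claim that, for small $|\varepsilon|$, there is a periodic path $(\tilde y,\tilde b)$ with zero slack on $I$. Its response is $(\tilde a,\rho)$, where $\tilde a(b)-\lambda b$ is $O(\varepsilon)$ in $C^1$.

Choose compact intervals $I\subset I'\subset I''$, each in the interior of the next, with $\dot b_\star>0$ on $I''$. Let $\psi$ be smooth, supported inside $I''$, and equal to $\dot\gamma+(\kappa-\lambda)\gamma$ on $I'$. Let $\omega\ge0$ be a smooth bump that is positive at $\min b_\star$ and supported strictly below $b_\star(I'')$. Define
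$$\tilde a(b)=\lambda b+\varepsilon\,\psi\big((\tilde b|_{I''})^{-1}(b)\big)+\varepsilon'\omega(b),$$
where the middle term is zero outside $\tilde b(I'')$. The periodic solution of (3) is
$$\tilde y(t)=\int_0^\infty e^{-\kappa\tau}\,\tilde a(\tilde b(t-\tau))\,d\tau.$$
Its value at the left end of $I'$ is affine in $\varepsilon'$, with slope bounded away from zero. So some $\varepsilon'=O(\varepsilon)$ makes $\tilde y=y_\star+\varepsilon\gamma$ there. These two functions solve the same differential equation on $I'$, so they agree on $I'$. The slack $\tilde y-\tilde b$ therefore equals $s_\star$ on $I'$, and it equals $s_\star+O(\varepsilon)>0$ elsewhere. This proves the claim.

*Step 4: the blocks.* Let $\tau_k=kT/H$ for $0\le k<H$, and let $v(t)=\min_kB(t-\tau_k)$. By (8), if $H$ is large, every minimizing $k$ has $t-\tau_k\in I$ modulo $T$.

Let $x(t)$ have the coordinates $v(t)$ and $x_{jk}(t)=b_j(t-\tau_k)$, including $j=\star$. Fix a small rational $\varepsilon>0$. Block $k$ consists of:

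1. For each $j\ne\star$, the shifted path with form $x_{jk}$ and weight $m_j$.
2. A path with $y=0$, form $\varepsilon(v-\sum_jm_jx_{jk})$, and weight $1/\varepsilon$. This is a path because its values of $b$ are nonpositive and lie where $a=0$.
3. For each pair $(j,l)$ and each sign, the path given by Step 3 with form $x_{\star k}\pm\varepsilon x_{jl}$. These have equal weights summing to one.

The weighted sum of the forms in each block is $v$, which gives (a). Differences of forms of the third kind give every $x_{jl}$, and the second kind then gives $v$. This is (b). At time $t$, a block attaining the minimum in $v(t)$ has zero slack, which gives (c).

The first two kinds of path share the response of Step 1. For the third kind, $b$ ranges over a fixed compact subset of $(-\infty,0)$. Multiply these paths by large, widely separated rationals, and divide their weights accordingly. Their ranges are then disjoint from each other and from those of the other paths. A partition of unity joins all the responses into one that satisfies (4) with $\lambda+\eta$ in place of $\lambda$. Lemma 3 completes the proof. ∎

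**Proof of Theorem 5.** Use the constructions above with $\rho=0$. Then $f_0=f_1=f$, and $f$ has the same Lipschitz constant as $a$.

In DT, take a rational $\lambda$ slightly above $1/3$. Within each path, any two distinct values of $b$ with the same sign have ratio at most $\lambda$, taking the smaller absolute value over the larger. Choose the multipliers so that this also holds across paths. The piecewise linear interpolant of the prescribed values then has slopes at most $\lambda(1+\lambda)/(1-\lambda)$ in absolute value. This tends to $2/3$ as $\lambda\to1/3$, and smoothing increases it arbitrarily little.

In CT, take $\lambda=1/2$. Choose $a$ satisfying (4) and (5) with Lipschitz constant at most $1/2+\eta$. Since $a$ vanishes near zero, $Z$ is eventually a positive constant, so $\Gamma(t)>0$ for some $t$. Since $P(0)\to\infty$ as $T_0\to\infty$, equation (6) again proves the claim of Step 1.

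Steps 2 and 3 are unchanged, and the responses of Step 3 have slopes $1/2+O(\varepsilon)$. In Step 4, join the responses by linear interpolation across the gaps, and smooth the corners. If the two ends of a gap have ratio $R>1$, the slope across it is at most $(1/2+\eta)(R+1)/(R-1)$ in absolute value. Taking $\eta$ and $\varepsilon$ small and all ratios large gives any $L>1/2$. ∎
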